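\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\RB}{\mathcal{R}_B}
\newcommand{\RC}{\mathcal{R}_C}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Tad}{T_{\mathrm{ad}}}
\newcommand{\Tna}{T_{\mathrm{na}}}

\title{Competing with the Best Pareto Subset\\ using Cooled Random Scalarizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision maker with several objectives wants a short list of solutions that serves their likely preferences. Random scalarization builds such a list by drawing weights from a preference prior and optimizing each weighted sum. Its known guarantees need a number of draws that is exponential in the number $K$ of objectives, even when a very short list would do. We show that this cost comes from sampling the prior itself, and we determine the optimal cost for Gaussian and flat Dirichlet priors. For a Gaussian prior, shrink each draw towards the mean by a factor $\rho$. Then about $m^{1/\rho^2}$ draws produce $m$ solutions whose Bayes regret is at most $1/(1-\rho)$ times that of the best $m$ solutions, up to a small additive term. This holds for every Pareto front and every $K$. The exponent $1/\rho^2$ is exactly optimal for non-adaptive methods, and adaptivity can lower it by at most one. For the flat Dirichlet prior and large $K$, a factor $B\ge2$ costs $m^{\Theta(\ln K/\ln B)}$ scalarizations, with or without adaptivity. Every log-concave prior admits a quasi-polynomial budget, whereas some priors require $2^{\Omega(\sqrt K)}$. The upper bounds extend to noisy Bayesian optimization with scalarized UCB or Thompson sampling.
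\end{abstract}

\section{Introduction}

A molecule may be screened in dozens of assays, and a learned model may be scored on hundreds of tasks. The Pareto front of such a problem is too large to display, and most of it is of no interest to the user. A useful output is a handful of designs, chosen so that one of them is nearly best for whichever trade-off the user turns out to want.

\citet{paria} made this goal precise. The user supplies scalarizations $s_\lambda$ and a prior $p$ on the parameter $\lambda\in\R^D$. The \emph{Bayes regret} of a set of designs is the expected loss, for $\lambda\sim p$, from choosing within the set instead of within the whole domain. The problem is to find a set of a given size $m$ whose Bayes regret is close to the minimum, which we call $\OPT_m$. Their algorithm repeatedly draws $\lambda$ from $p$ and optimizes $s_\lambda$. Each step is a single-objective problem, so the method is attractive when there are many objectives.

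The analysis of this method does not compare it with $\OPT_m$. It bounds the Bayes regret after $T$ steps by an optimization error plus a covering term of order $T^{-1/D}$. For weighted sums, $D$ is the number $K$ of objectives, so the bound needs exponentially many steps. Some fronts do need exponentially many points. However, the method can also take exponentially many steps on a front that a \emph{single} point represents well (Proposition~\ref{prop:fail}). This leaves the original problem open: if a good list of $m$ designs exists, how many scalarized problems must be solved to find a comparable one?

We answer this question for scalarizations that are linear in their parameter. The only change to the algorithm is that the weights come from a \emph{cooled} prior, which is more concentrated than $p$. Regret is still measured under $p$. Our contributions are the following.
\begin{enumerate}[leftmargin=*,itemsep=3pt]
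\item For a Gaussian prior $\mathcal N(\mu,\Sigma)$, we show that $T$ weights from $\mathcal N(\mu,\rho^2\Sigma)$ give expected Bayes regret at most
\[
\frac{\OPT_m}{1-\rho}+O\big(W\,m\,T^{-\rho^2}\ln T\big)
\]
for all $m$ at once, where $W$ is the mean range of the scalarized objective. Nothing is assumed about the front, and neither $K$ nor $D$ appears. We give corresponding samplers for Dirichlet priors, box priors and all log-concave priors (Theorem~\ref{thm:main}).
\item We transfer these bounds to noisy Bayesian optimization (Theorem~\ref{thm:bo}). For Gaussian preference priors the number of evaluations becomes polynomial in $K$ and $m$.
\item We prove lower bounds. The Gaussian trade-off between the factor $1/(1-\rho)$ and the exponent $1/\rho^2$ is exact for non-adaptive methods (Theorem~\ref{thm:gauss}). Our Dirichlet exponent is optimal up to a constant factor among all methods (Theorem~\ref{thm:dir}). Without an assumption on the prior, no quasi-polynomial budget achieves any finite factor (Theorem~\ref{thm:any}).
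\end{enumerate}

\subsection*{Related Work}

Random weights were used in ParEGO \citep{knowles} and analyzed by \citet{paria}. The analysis was extended to hypervolume by \citet{golovin} and to multi-task kernels by \citet{chowdhury}. \citet{zhang} proved a hypervolume regret of $O(T^{-1/(K+1)})$ and a worst-case lower bound of $\Omega(T^{-1/(K-1)})$. Such bounds compare against the whole front, and so they cannot benefit from the existence of a good short list. Portfolios that serve every weight vector likewise have size bounds exponential in $K$ \citep{gupta}. \citet{chord} study instance-wise guarantees for weighted-sum calls with two objectives. \citet{jiang} modify the weights in order to match a target distribution on the front, which is a different goal.

The closest guarantees against the best $m$ points come from submodularity. \citet{tu} show that greedy maximization applies to every utility of the present form. \citet{wang} study Bayesian optimization of small sets under hypervolume. A greedy step maximizes the expected improvement over the current list. This is a convex maximization problem, and it requires a much stronger oracle than one scalarized problem does. By Theorem~\ref{thm:any}, it cannot in general be simulated by polynomially many scalarized problems. In combinatorial optimization the same objective appears as segmentation \citep{kpr} and $K$-adaptability \citep{buchheim}. \citet{drygala} approximate the optimal \emph{value} within a constant factor for matroids with independent weights. We approximate the optimal \emph{regret}, for an arbitrary feasible set.

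Several of our tools have precedents. Averaging a few samples to locate the mean of an unknown cluster goes back to \citet{inaba}. It was extended to Bregman divergences comparable to a quadratic form by \citet{abs}. Our loss is a Bregman divergence for which no such comparison holds. Shrinking a Gaussian search distribution is known to help in one-shot optimization of a quadratic \citep{meunier}. We use rejection sampling on a fixed sequence of draws, as in \citet{harsha}, and a comparison of likelihood ratio moments with Hellinger distance, in the spirit of \citet{wong}. Hiding points from an oracle by means of a ball is a classical device \citep{barany}.

\section{Background}

\textbf{Scalarizations.} Let $f:\Xc\to\R^K$ be continuous on a compact domain. We consider scalarizations $s_\lambda(\cdot)=\ip{\lambda}{\Phi(\cdot)}$, where $\Phi:\R^K\to\R^D$ is continuous. For weighted sums, $\Phi$ is the identity and $D=K$. In general the coordinates of $\Phi$ may be any nonlinear utilities, so non-convex parts of the front can be reached. All that matters below is the compact set $Y=\Phi(f(\Xc))$ and its support function
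\[
h(\lambda)=\max_{y\in Y}\ip\lambda y .
\]
A \emph{query} is a vector $c\in\R^D$. Its \emph{answer} is a point $y\in Y$, whose \emph{error} is $h(c)-\ip cy$. An oracle is \emph{exact} if all its errors are zero.

\textbf{Log-Concave Priors.} A distribution is log-concave if it has a log-concave density on its affine hull. Examples are Gaussians, uniform distributions on convex bodies, and Dirichlet distributions with parameters at least one. The class is closed under affine maps, independent sums and conditioning on convex sets.

\textbf{Bayesian Optimization.} Here $f$ is unknown. At step $t$ the algorithm receives a weight $c_t$, chooses $x_t\in\Xc\subseteq[0,1]^d$ and observes $f(x_t)$ with Gaussian noise. We regard $\Phi(f(x_t))$ as an inexact answer to $c_t$. The sum of the first $T$ errors is the \emph{cumulative regret} $\RC(T)$. Suppose that the objectives are independent Gaussian processes with stationary, four times differentiable kernels and variances at most one. Suppose also that the weights are i.i.d., and that each $s_{c_t}$ is monotone and $L$-Lipschitz in the $\ell_1$ norm. For a fixed noise level, \citet[Theorem 1]{paria} show that scalarized UCB and Thompson sampling (TS) satisfy
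\begin{equation}\label{eq:paria}
\E\RC(T)=O\big(LK\sqrt{Td\gamma_T\ln T}\big),
\end{equation}
where $\gamma_T$ bounds the maximum information gain of each objective.

Throughout, $C,C_0,C_1$ denote universal constants, and $C$ may change from line to line.

\section{Our Approach}

\subsection{Bayes Regret}

For a finite set $S\subseteq Y$ define
\[
\RB(S)=\E_{\lambda\sim p}\Big[h(\lambda)-\max_{y\in S}\ip\lambda y\Big],\qquad
\OPT_m=\min_{S\subseteq Y,\ |S|\le m}\RB(S).
\]
We write $\RB(T)$ for the Bayes regret of the first $T$ answers. The range of the scalarized objective is $\Delta(\lambda)=h(\lambda)+h(-\lambda)$, and we measure additive errors in units of $W=\E_p\Delta(\lambda)$. If the weights lie in the simplex and $Y\subseteq[0,1]^K$, then $W\le1$.

Drawing the queries from $p$ does not compete with $\OPT_m$, even for $m=1$.

\begin{proposition}\label{prop:fail}
Let $p=\mathrm{Dir}(1,\dots,1)$ on $\R^K$, and let $0<\varepsilon\le1/16$ be such that $\varepsilon K$ is an integer. There is a set $Y\subseteq[0,1]^K$ with $\OPT_1\le4\varepsilon^2$ for which exact answers to i.i.d.\ queries from $p$ satisfy $\E\RB(T)\ge\varepsilon/8$ for all $T\le\frac14e^{\varepsilon K/12}$.
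\end{proposition}

The cause is overfitting. In high dimension, the optimum for one sampled user exploits features of that user's weights which no other user shares. It is then preferred to a compromise that is almost as good for everyone.

\subsection{Cooled Random Scalarizations}

An optimal list splits the users into $m$ cells according to their favorite item. Let $b$ be the mean weight of a cell and $z$ its item. A query at $b$ would return a point at least as good as $z$ for the cell, on average. But $b$ is unknown, and it cannot be found by a grid search in high dimension.

It is enough to query $(1-\rho)b+\rho u$, where $u$ is a typical member of the cell. The answer can beat $z$ at $u$ by at most the regret of $z$ at $u$. Since it does at least as well as $z$ at the query, it can fall short of $z$ at $b$ by at most $\rho/(1-\rho)$ times that regret. Thus the useful queries form a copy of the cell, shrunk by $\rho$ about its own mean. They need not be close to $b$.

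We therefore want one distribution $q$ that gives substantial mass to the shrunken copy of every heavy cell. Table~\ref{tab:q} gives such a distribution for three classes of priors. Throughout,
\[
0<\rho<1,\qquad B=\frac1{1-\rho}.
\]

\begin{table}[ht]
\centering
\caption{Cooled priors $q$. Here $\lambda^1,\lambda^2,\dots$ are independent draws from $p$, whose mean is $\mu$. In row (P), independently for each coordinate, $Z_k=(\lambda^1_k+\lambda^2_k+\lambda^3_k)/3-\mu_k$ with probability $1-(2D)^{-2}$. Otherwise $Z_k$ is a standard Cauchy variable times the standard deviation of $\lambda_k$. The constant $\kappa$ is universal.}
\label{tab:q}
\medskip
\begin{tabular}{llll}
\toprule
 & Prior $p$ & Query $c\sim q$ & Exponent $\alpha$\\
\midrule
(G) & Gaussian & $\mu+\rho(\lambda^1-\mu)$ & $\rho^{-2}$\\[3pt]
(P) & independent log-concave coordinates & $\mu+\rho Z$ & $C\rho^{-2}\big(1+\frac{\ln(2D)}{\ln(1+B)}\big)$\\[3pt]
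(L) & any log-concave prior & $(\lambda^1+\dots+\lambda^\alpha)/\alpha$ & $\lceil C\rho^{-2}\ln^\kappa(2D)\rceil$\\
\bottomrule
\end{tabular}
\end{table}

The two endpoints of row (G) both appear in \citet{paria}. At $\rho=1$ it is their algorithm. At $\rho=0$ it maximizes the mean scalarization, which they reject because it yields only one point. Our guarantee comes from the values in between.

\textbf{Practical Considerations.} Row (P) covers the usual priors on the simplex. A Dirichlet vector with parameters at least one equals $G/\|G\|_1$, where $G$ has independent log-concave Gamma coordinates and $\|G\|_1$ is independent of $G/\|G\|_1$. Using $G$ as the weight multiplies $\RB$, $\OPT_m$ and $W$ by the same number $\E\|G\|_1$, so we may cool $G$ instead. If $u$ is uniform on a box in the positive orthant, then using $u/\|u\|_1$ amounts, up to scale, to reweighting the box by $1/\|u\|_1$. When the box avoids the origin, this is covered by the last part of Theorem~\ref{thm:main}.

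\subsection{Scalarized Thompson Sampling and UCB}

Algorithm~\ref{alg} is the method of \citet{paria} with $q$ in place of $p$. It takes a closed convex set $\Lambda$ of admissible weights, which contains the support of the prior used to measure regret. For instance, $\Lambda$ may enforce nonnegative weights.

\begin{algorithm}[ht]
\caption{Cooled Random Scalarizations}\label{alg}
\begin{algorithmic}
\FOR{$t=1,\dots,T$}
\STATE Draw $c_t\sim q$ independently (Table~\ref{tab:q}). If $c_t\notin\Lambda$, replace it by a fixed element of $\Lambda$.
\STATE Obtain an answer $y_t$ to $c_t$, from a solver or from one step of scalarized UCB or TS.
\ENDFOR
\RETURN $\{y_1,\dots,y_T\}$
\end{algorithmic}
\end{algorithm}

\subsection{Computational Complexity}

A query costs one, three or $\alpha$ draws from $p$, plus time linear in the size of those draws. With a solver, all queries can be answered in parallel. The sampler does not need to know $m$. Once the values of the answers are known, a short list can be extracted by greedy selection among them. Indeed, $S\mapsto\E[\max_{y\in S}\ip\lambda y+h(-\lambda)]$, with value zero at the empty set, is monotone, submodular and at most $W$. Hence $\lceil m\ln(1/\delta)\rceil$ greedy steps come within $\delta W$ of the best $m$ answers \citep{nwf}.

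\section{Regret Bounds}

\begin{theorem}\label{thm:main}
Let $(p,q,\alpha)$ be a row of Table~\ref{tab:q}, and let $Y\subset\R^D$ be any nonempty compact set. Run Algorithm~\ref{alg} for $T$ steps. The answers may depend arbitrarily on all the queries, and $\xi$ denotes their largest error. For every $m\ge1$, the best set $S$ of at most $m$ answers satisfies
\begin{equation}\label{eq:main}
\E\RB(T)\le\E\RB(S)\le\frac{\OPT_m+\E\xi}{1-\rho}+C\,W\,m\,T^{-1/\alpha}\ln(eT).
\end{equation}
In rows (G) and (P), the bound also holds when $\RB$ and $\OPT_m$ are computed under any prior $p'\le\Omega p$, provided that the last term is multiplied by $\Omega$.
\end{theorem}

The last term of \eqref{eq:main} is at most $\delta W$, for $0<\delta\le1$, once
\begin{equation}\label{eq:budget}
T\ge\Big(\frac{C\alpha m}{\delta}\ln\frac{2\alpha m}{\delta}\Big)^{\alpha}.
\end{equation}
For example, halving the standard deviations of a Gaussian prior gives regret $2\,\OPT_m+\delta W$ from about $(m/\delta)^4$ exact answers. Much milder cooling gives a nearly linear budget. For $T\ge3$, the choice $\rho=1-1/\ln T$ has $T^{-\rho^2}\le e^2/T$, so exact answers give
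\[
\E\RB(T)\le\Big(\OPT_m+\frac{CWm}{T}\Big)\ln T\qquad\text{for all }m.
\]

The last part of the theorem means that one run serves many priors. The prior $p'$ may be truncated, multimodal or supported on disconnected regions, and the algorithm need not know it.

Since row (G) is free of $D$, it also covers any Gaussian process prior on the user's utility over a finite domain: take $D=|\Xc|$ and let $Y$ be the standard basis. In this form it says that Thompson samples with covariance scaled by $\rho^2$ contain a near-optimal batch of size $m$, for any mean and any kernel.

\begin{theorem}\label{thm:bo}
In the setting of Theorem~\ref{thm:main}, let $f$ be random and independent of the queries, and let the points $x_t$ be chosen by any rule. For all $m\ge1$ and all integers $1\le T_0\le T$,
\[
\E\RB(T)\le B\,\E\OPT_m+2BT_0\,\frac{\E\RC(T)}{T}+C\,\Omega\,(\E W)\,m\,T_0^{-1/\alpha}\ln(eT_0),
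\]
where $\Omega=1$ if regret is measured under $p$.
\end{theorem}

Suppose that the scalarizations in $\Lambda$ are monotone and $L$-Lipschitz, so that \eqref{eq:paria} applies. A Gaussian prior may be conditioned on such a set, with $\Omega=1/p(\Lambda)$. For a Dirichlet prior one may condition on $\|G\|_1\le2\E\|G\|_1$, which has $\Omega\le2$ and leaves the normalized weights unchanged in law. If \eqref{eq:paria} is at most $AT^{1-\zeta}$ with $0<\zeta\le1$, choose $T_0$ by \eqref{eq:budget}. The middle term is then at most $\delta$ once $T\ge(2ABT_0/\delta)^{1/\zeta}$. Since $A$ is linear in $K$, the number of noisy evaluations in row (G) is polynomial in $K$, $m$ and $1/\delta$ for fixed $\rho$ and $\zeta$.

\section{Lower Bounds}

Consider randomized algorithms that know $p,B,m,\delta$, do not know $Y$, and make $T$ arbitrary queries. Such an algorithm is \emph{competitive} if
\[
\E\RB(T)\le B\cdot\OPT_m+\delta W
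\]
for every compact $Y$ and every exact oracle. It is thus credited with all $T$ answers, and not only with $m$ of them. Let $\Tad$ be the smallest budget of a competitive algorithm. Let $\Tna\ge\Tad$ be the smallest budget when all queries must be chosen before any answer is seen.

\begin{theorem}[Gaussian priors]\label{thm:gauss}
Fix $\rho\in(0,1)$ and $B=1/(1-\rho)$. Let $m\to\infty$, $\delta=(\ln m)^{-2}$ and $D>m$, and let $p$ be any nondegenerate Gaussian on the hyperplane $\{\sum_k\lambda_k=1\}\subset\R^D$. Then
\[
\Tna=m^{1/\rho^2+o(1)}\qquad\text{and}\qquad\Tad\ge m^{1/\rho^2-1-o(1)}.
\]
\end{theorem}

So no design of weights, random or deterministic, improves on the exponent of cooling. Among all algorithms, the optimal exponent for the factor $1+\varepsilon$ is $(1+o(1))/\varepsilon^2$ as $\varepsilon\to0$.

The next result shows that the logarithm in row (P) is necessary. Its constants are not optimized.

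\begin{theorem}[The flat prior]\label{thm:dir}
Let $p=\mathrm{Dir}(1,\dots,1)$ on $\R^D$, $B\ge2$, $\ell=\lceil22B\rceil$ and $\delta=1/(10\ln(eD))$. If $D\ge(8\ell)^4$ and $\max(\ell^2,\ln D)\le m\le e^{\sqrt D/\ln D}$, then both $\Tad$ and $\Tna$ are
\[
m^{\Theta(\ln D/\ln B)},
\]
with universal implied constants.
\end{theorem}

Finally, row (L) cannot be extended to all priors.

\begin{theorem}[Arbitrary priors]\label{thm:any}
For every even $n\ge8$ there is a prior on the simplex of $\R^D$, $D=2n^2$, such that for $m=n+1$, $\delta=1/(10n^2)$ and every finite $B$ we have $\Tad>2^{n/2}/8$.
\end{theorem}

\section{Conclusion}

The distribution that describes the user is not the right distribution from which to draw scalarizations. After cooling, random scalarization competes with the best list of $m$ designs on every front. The cost is polynomial for Gaussian priors and quasi-polynomial for all log-concave priors, and the lower bounds show that this distinction is real.

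Some questions remain. The adaptive Gaussian exponent is determined only to within one, and we do not know the best power of the logarithm in row (L). The lower bounds count scalarized problems, and we do not claim that the number of noisy evaluations in Theorem~\ref{thm:bo} is optimal. Our argument also needs linearity in $\lambda$. It covers random combinations of fixed Tchebyshev utilities, but not random weights inside the Tchebyshev minimum.

\appendix
\section*{\Large Appendix}
\section{Proofs}

We first reduce the upper bounds to a statement about a single cell, and then prove that statement for each row of Table~\ref{tab:q}. The lower bounds follow. Quoted facts, labeled (F1)--(F4), are collected in Section~\ref{sec:aux}, together with a rejection sampling lemma. We write $|\cdot|$ for the Euclidean norm.

\subsection{Upper Bounds on the Bayes Regret}

\begin{lemma}\label{lem:transfer}
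Let $z\in Y$ and $\varphi(\lambda)=h(\lambda)-\ip\lambda z$. Let $y$ answer the query $c$ with error at most $\xi$. For all $b\in\R^D$ and $0<\rho'\le\rho$,
\[
\ip b{z-y}\le B\Big(\xi+\rho'\varphi\Big(b+\frac{c-b}{\rho'}\Big)\Big).
\]
\end{lemma}

\begin{proof}
Put $u=b+(c-b)/\rho'$, so that $(1-\rho')b=c-\rho'u$. Then
\[
(1-\rho')\ip b{z-y}=\ip c{z-y}+\rho'\ip u{y-z}\le\xi+\rho'\varphi(u).
\]
The right side is nonnegative, and $1/(1-\rho')\le B$.
\end{proof}

\begin{lemma}\label{lem:hit}
Let $(p,q,\alpha)$ be a row of Table~\ref{tab:q}, let $c_1,\dots,c_T$ be i.i.d.\ from $q$, and put $N=T^{1/\alpha}$. Let $\nu\le p/w$ be a probability measure with mean $b$, where $0<w\le1$. In row (L) assume that $\nu$ is log-concave. Let $\varphi:\R^D\to[0,\infty)$ be convex and $\nu$-integrable. There are a number $\rho'\in(0,\rho]$ and a random index $\tau\in\{1,\dots,T,\infty\}$ such that
\[
\Pb(\tau=\infty)\le\frac2{wN},\qquad
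\rho'\,\E\Big[\varphi\Big(b+\frac{c_\tau-b}{\rho'}\Big);\ \tau<\infty\Big]\le\rho\,\E_\nu\varphi .
\]
In rows (G) and (P), on $\{\tau<\infty\}$ the query $c_\tau$ lies almost surely in the closed convex hull of the support of $\nu$.
\end{lemma}

We prove Lemma~\ref{lem:hit} in Sections~\ref{sec:G}--\ref{sec:L}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We treat $p'\le\Omega p$, with $p'=p$ and $\Omega=1$ in row (L). Let $z_1,\dots,z_m$ be an optimal list for $p'$. Let $A_j$ be the set of $\lambda$ for which $j$ is the smallest index maximizing $\ip\lambda{z_j}$. These sets are convex and partition $\R^D$. Discard those of probability zero. Put $\pi_j=p'(A_j)$, let $\nu_j$ be $p'$ conditioned on $A_j$, let $b_j$ be its mean, and put $\varphi_j(\lambda)=h(\lambda)-\ip\lambda{z_j}$. Then
\[
\OPT_m=\sum_j\pi_j\E_{\nu_j}\varphi_j .
\]
Apply Lemma~\ref{lem:hit} to $\nu_j$ and $\varphi_j$ with $w=\pi_j/\Omega$, and call the index $\tau_j$. The query $c_{\tau_j}$ lies in $\Lambda$, so it is not replaced by the algorithm. (In row (L) every query lies in $\Lambda$.) Let $\hat y_j=y_{\tau_j}$ if $\tau_j<\infty$, and $\hat y_j=y_1$ otherwise. Serving cell $j$ with $\hat y_j$ gives
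\[
\RB(S)\le\sum_j\pi_j\,\E_{\lambda\sim\nu_j}\big[h(\lambda)-\ip\lambda{\hat y_j}\big].
\]

On $\{\tau_j<\infty\}$, the $j$th inner expectation equals $\E_{\nu_j}\varphi_j+\ip{b_j}{z_j-\hat y_j}$. By Lemmas~\ref{lem:transfer} and~\ref{lem:hit}, its expectation over this event is at most
\[
\E_{\nu_j}\varphi_j+B\big(\E\xi+\rho\,\E_{\nu_j}\varphi_j\big)=B\big(\E_{\nu_j}\varphi_j+\E\xi\big).
\]
Summing with weights $\pi_j$ gives the first term of \eqref{eq:main}.

On $\{\tau_j=\infty\}$, the inner expectation is at most $\E_{\nu_j}\Delta\le t+\E_{\nu_j}(\Delta-t)_+$ for any $t\ge0$. Since $\pi_j\Pb(\tau_j=\infty)\le2\Omega/N$, these events contribute at most
\[
\frac{2\Omega mt}{N}+\Omega\,\E_p(\Delta-t)_+ .
\]
The function $\Delta$ is a seminorm. By (F2), the choice $t=CW\ln(eT)$ gives $\E_p(\Delta-t)_+\le CW/T\le CW/N$. This gives the second term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bo}]
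The first $T$ steps contain $\lfloor T/T_0\rfloor\ge T/(2T_0)$ disjoint blocks of length $T_0$. For one of these blocks, the expected sum of the errors is at most $2T_0\E\RC(T)/T$. Errors are nonnegative, so the same bound holds for the expected largest error. Conditionally on $f$, the draws in this block are i.i.d.\ from $q$. Apply Theorem~\ref{thm:main} to them and average over $f$. Adding the other answers cannot increase the Bayes regret.
\end{proof}

In proving Lemma~\ref{lem:hit} we may assume $wN>2$, since otherwise $\tau=\infty$ works. In particular, $N>2$ and $1/w<N$. The conclusion is invariant under affine changes of coordinates on the affine hull of $p$, and it is trivial when $p$ is a point mass. In rows (G) and (P) we take $\rho'=\rho$ and write
\[
\theta=\frac{1-\rho}{\rho},\qquad\text{so that}\qquad b+\frac{c-b}{\rho}=\frac c\rho-\theta b .
\]

\subsection{Gaussian Priors}\label{sec:G}

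We may assume $p=\mathcal N(0,I)$, so the vectors $c_t/\rho$ are standard Gaussian. Let $X\sim\nu$ and $a=\sqrt{2\ln N}$. By Jensen's inequality,
\[
|b|^2\le\ln\E e^{\ip bX}\le\ln(1/w)+|b|^2/2,
\]
and hence $|b|\le a$. The event $F=\{\ip bX\le a|b|\}$ fails with probability at most $w^{-1}e^{-a^2/2}=1/(wN)$.

Let $\pi$ be the law of $X+\theta b$ restricted to $F$. At a point $x+\theta b$ with $\ip bx\le a|b|$, its density with respect to the standard Gaussian is at most
\[
\frac1w\exp\Big(\theta\ip bx+\frac{\theta^2|b|^2}{2}\Big)\le\frac{N^{2\theta+\theta^2}}{w}=\frac{T}{wN}.
\]
The last equality uses $(1+\theta)^2=\rho^{-2}=\alpha$.

Apply Lemma~\ref{lem:reject} to the vectors $c_t/\rho$. It gives an index with $\Pb(\tau=\infty)\le2/(wN)$ such that the law of $c_\tau/\rho-\theta b$ on $\{\tau<\infty\}$ is dominated by $\nu$. Since $\varphi\ge0$, the expectation bound follows. Also, $c_\tau=(1-\rho)b+\rho x$ for a point $x$ in the support of $\nu$. This proves Lemma~\ref{lem:hit} in row (G). \qed

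\subsection{Priors with Independent Coordinates}\label{sec:P}

A shift can now move mass outside the support. Averaging three draws makes small shifts inexpensive, and the rare Cauchy coordinates account for the remaining ones.

Drop any constant coordinates, and normalize the others to have mean zero and variance one. Let $g_k$ be the density of the average of three independent copies of $\lambda_k$, and put $\varepsilon=(2D)^{-2}$. Then $c/\rho$ has density $\prod_kq_k$, where
\[
q_k(x)=(1-\varepsilon)g_k(x)+\frac{\varepsilon}{\pi(1+x^2)}.
\]
Let $U$ be the average of three independent draws from $\nu$. Its density is at most $N^3\prod_kg_k$, and $\E\varphi(U)\le\E_\nu\varphi$ by convexity. Put
\[
v=\theta b,\qquad L_k(x)=\frac{g_k(x-v_k)}{q_k(x)},\qquad s=\frac14\min\Big(1,\frac{\ln(1+B)}{\ln(2D)}\Big).
\]

\textbf{Step 1: the size of $b$.} Let $\Psi=\sum_k\min(b_k^2,|b_k|)$. Put $t_k=\eta_0\,\mathrm{sign}(b_k)\min(|b_k|,1)$, where $\eta_0>0$ is a small universal constant. Jensen's inequality and (F1) give
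\[
\eta_0\Psi=\ip tb\le\ln\E_\nu e^{\ip t\lambda}\le\ln(1/w)+C|t|^2\le\ln N+C\eta_0^2\Psi .
\]
Therefore $\Psi\le C\ln N$.

\textbf{Step 2: one coordinate.} By (F1), $g_k(x)\le C/(1+x^2)$. Since $1+x^2\le2(1+(x-v_k)^2)(1+v_k^2)$, we have
\begin{equation}\label{eq:sup}
L_k\le C(1+v_k^2)/\varepsilon .
\end{equation}
The density of $\lambda_k$ is unimodal and at most one, so its total variation is at most two. By (F3), the Fisher information $I(g_k)=4\|(\sqrt{g_k})'\|_2^2$ is at most $C$. Hence $\|\sqrt{g_k(\cdot-v_k)}-\sqrt{g_k}\|_2^2\le C\min(1,v_k^2)$. Also $\|\sqrt{g_k}-\sqrt{q_k}\|_2^2\le\|g_k-q_k\|_1\le2\varepsilon$. Together these give
\begin{equation}\label{eq:hell}
\int q_k\big(\sqrt{L_k}-1\big)^2\le C\big(\min(1,v_k^2)+\varepsilon\big).
\end{equation}
For all $x\ge0$,
\[
x^{1+s}-1-(1+s)(x-1)\le9\max(1,x)^s(\sqrt x-1)^2 .
\]
Indeed, for $x\le4$ the inequality $x^s\le1+s(x-1)$ bounds the left side by $s(x-1)^2\le9(\sqrt x-1)^2$. For $x\ge4$ the left side is at most $x^{1+s}\le4x^s(\sqrt x-1)^2$.

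Put $x=L_k$ and integrate against $q_k$. Using $\int q_kL_k=1$, the bounds \eqref{eq:sup} and \eqref{eq:hell}, and $s\le1/4$, we obtain
\begin{equation}\label{eq:moment}
\int q_kL_k^{1+s}\le1+C\varepsilon^{-s}\big(\min(v_k^2,|v_k|^{1/2})+\varepsilon\big).
\end{equation}

\textbf{Step 3: all coordinates.} The choice of $s$ gives $D\varepsilon^{1-s}\le1$ and $\varepsilon^{-s}\le(1+B)^{1/2}=(2+1/\theta)^{1/2}$. Moreover,
\[
\min(v_k^2,|v_k|^{1/2})\le\max(\theta^2,\theta^{1/2})\min(b_k^2,|b_k|),\qquad
(2+1/\theta)^{1/2}\max(\theta^2,\theta^{1/2})\le\sqrt3\,\rho^{-2}.
\]
Multiply \eqref{eq:moment} over $k$. By Step 1 and $N>2$,
\[
\prod_k\int q_kL_k^{1+s}\le\exp(C+C\rho^{-2}\Psi)\le N^{C_1/\rho^2}.
\]
Let $H=N^{(4+C_1/\rho^2)/s}$ and $F=\{\prod_kL_k(U_k+v_k)\le H\}$. Markov's inequality gives
\[
\Pb(F^c)\le H^{-s}N^3\prod_k\int g_k(x-v_k)L_k(x)^s\,dx=H^{-s}N^3\prod_k\int q_kL_k^{1+s}\le\frac1N .
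\]
The law of $U+v$ restricted to $F$ has density at most $N^3H$ with respect to $\prod_kq_k$. With a large enough constant in Table~\ref{tab:q}, we have $\alpha\ge4+(4+C_1/\rho^2)/s$, and so $N^3H\le T/N$.

Lemma~\ref{lem:reject} now gives an index with $\Pb(\tau=\infty)\le2/N\le2/(wN)$, such that the law of $c_\tau/\rho-\theta b$ on $\{\tau<\infty\}$ is dominated by that of $U$. The remaining claims follow because $\E\varphi(U)\le\E_\nu\varphi$ and $U$ lies in the convex hull of the support of $\nu$. This proves Lemma~\ref{lem:hit} in row (P). \qed

\subsection{Extending to All Log-Concave Priors}\label{sec:L}

Choose coordinates in which $X\sim\nu$ is isotropic in $\R^n$, $n\le D$. In particular $b=0$. For a large universal constant $C_0$, let
\[
E=\{x:\ \varphi(x)\le C_0\E_\nu\varphi,\ \ |x|^2\le C_0n\},\qquad\rho'=\rho/C_0 .
\]
This set is compact and convex, and $\Pb(X\notin E)\le2/C_0$. By (F1), $\Pb(\ip uX>1/4)\ge1/e-1/4>1/10$ for every unit vector $u$. For $C_0\ge20$, separation therefore shows that $E$ contains the ball of radius $1/4$ about the origin. Let $\|x\|_E=\inf\{t>0:x\in tE\}$ be its gauge.

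Let $X'$ be $X$ conditioned on $E$, with mean $b'$ and covariance $A$. It is log-concave. The one-dimensional marginals of $X$ have bounded fourth moments by (F1). By Cauchy--Schwarz, conditioning changes their first two moments by at most $C/\sqrt{C_0}$. For $C_0$ large we thus have $|b'|\le1/4$ and $A\succeq I/4$. It follows that
\[
\|X'-b'\|_E\le\|X'\|_E+\|-b'\|_E\le2 .
\]

Let $G$ be standard Gaussian, and let $Q$ be the polylogarithmic factor in (F4). Apply (F4) to the isotropic vector $A^{-1/2}(X'-b')$ and the gauge $\|A^{1/2}\cdot\|_E$. This gives $\E\|A^{1/2}G\|_E\le2Q$. In law, $A^{1/2}G$ is $G/2$ plus an independent centered Gaussian, so Jensen's inequality gives $\E\|G\|_E\le4Q$.

Let $\bar X$ be the average of $\alpha$ independent copies of $X$. The vector $\sqrt\alpha\,\bar X$ is isotropic and log-concave. A second use of (F4) gives
\[
\E\|\bar X\|_E\le4Q^2/\sqrt\alpha\le\rho'/2,
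\]
provided $\alpha\ge64C_0^2Q^4/\rho^2$. This holds for suitable $C$ and $\kappa$ in Table~\ref{tab:q}. Hence $\Pb(\bar X\in\rho'E)\ge1/2$.

The law of $\bar X$ is at most $w^{-\alpha}q$, so $q(\rho'E)\ge w^\alpha/2$. Let $\tau$ be the first index with $c_\tau\in\rho'E$. Then
\[
\Pb(\tau=\infty)\le e^{-(wN)^\alpha/2}\le e^{-wN/2}\le\frac2{wN}.
\]
On $\{\tau<\infty\}$ we have $\rho'\varphi(c_\tau/\rho')\le\rho'C_0\E_\nu\varphi=\rho\,\E_\nu\varphi$. This proves Lemma~\ref{lem:hit} in row (L). \qed

\subsection{Lower Bounds}

We use two elementary estimates. First, if $v$ is uniform on the unit sphere of $\R^n$ and $u$ is a fixed unit vector, then for $t\ge0$,
\begin{equation}\label{eq:cap}
\Pb\big(\ip vu\ge t/\sqrt n\big)\le e^{-t^2/2}.
\end{equation}
Second, let $G_k$ be independent standard exponential variables. They satisfy $\E e^{-t(G_k-1)}\le e^{t^2/2}$ for $t\ge0$. Hence, for fixed index sets $J_1,\dots,J_T$ of size $n$,
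\begin{equation}\label{eq:exp}
\E\min_{i\le T}\frac1n\sum_{k\in J_i}G_k\ge1-\sqrt{\frac{2\ln T}{n}} .
\end{equation}

In the theorems, the set $Y$ is random, while the bounds on $\OPT_m$ and $W$ hold for each realization. A lower bound on the average regret then yields a fixed bad instance.

For adaptive algorithms, $Y$ consists of a fixed set of \emph{decoys} and a random set of \emph{hidden} points. The oracle returns a best decoy, by a fixed rule, unless a hidden point is strictly better. Fix the algorithm's random seed and run it on the decoys alone. The resulting queries do not depend on the hidden points. If no hidden point wins any of these queries, then the run on $Y$ is identical. It therefore suffices to take a union bound over $T$ fixed queries.

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Let $Y$ consist of $z=(1-4\varepsilon^2)\one$ and all the points $\one-\one_J$ with $|J|=\varepsilon K$. On the simplex, $1-4\varepsilon^2\le h\le1$, and so $\OPT_1\le4\varepsilon^2$.

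Write a query as $G/\|G\|_1$. The number of $k$ with $G_k\le2\varepsilon$ is binomial with mean at least $3\varepsilon K/2$. It is less than $\varepsilon K$ with probability at most $e^{-\varepsilon K/12}$. Also, $\Pb(\|G\|_1\le K/2)\le e^{-K/8}$. Outside these two events, some $J$ has total weight less than $4\varepsilon^2$, and $z$ is not returned.

So with probability at least $1/2$, the answers are $\one-\one_{J_1},\dots,\one-\one_{J_T}$. In that case \eqref{eq:exp} and the Gamma representation give
\[
\RB(T)\ge\E_\lambda\min_i\ip\lambda{\one_{J_i}}-4\varepsilon^2\ge\varepsilon\big(1-\sqrt{1/6}\big)-4\varepsilon^2\ge\varepsilon/4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
The upper bound on $\Tna$ is \eqref{eq:budget}. For the lower bounds, apply an invertible linear map to the weights and its inverse transpose to $Y$. We may then assume $\lambda=(1,g)$ with $g\sim\mathcal N(0,I_n)$ and $n=D-1\ge m$. Let $v_1,\dots,v_m$ be a uniformly random orthonormal system in $\R^n$. Write queries as $(c_0,\bar c)$.

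\textbf{Non-adaptive algorithms.} Suppose $T\le m^a$ for a fixed $a<\rho^{-2}$. Choose $\rho_1\in(\rho,1)$ and $\beta\in(0,1)$ with $a<\beta/\rho_1^2$, and put $t=\sqrt{2\beta\ln m}$. Let $Y=Y_1+Y_2$, where
\[
Y_1=\{0\}\cup\{(\ln m)(-t,v_j):j<m\},\qquad
Y_2=\{0\}\cup\{(-\rho_1,u/\sqrt n):|u|=1\}.
\]
The list $Y_1$ has $m$ points, so $\OPT_m\le\E(|g|/\sqrt n-\rho_1)_+=1-\rho_1+o(1)$. Also $W=O(\ln^{3/2}m)$. Therefore
\[
B\cdot\OPT_m+\delta W\le\frac{1-\rho_1}{1-\rho}+o(1),
\]
which is bounded away from one. We show that $\E\RB(T)\ge1-o(1)$.

The oracle optimizes the two summands separately, and prefers a nonzero point of $Y_2$ on ties. Call $j$ \emph{clean} if some answer has first component $(\ln m)(-t,v_j)$ and second component zero. The corresponding query must satisfy $|\bar c|<\rho_1\sqrt n\,c_0$ and $\ip{v_j}{\bar c}\ge tc_0$. The queries are independent of $v_j$. By \eqref{eq:cap}, each $j$ is clean with probability at most $Tm^{-\beta/\rho_1^2}=o(1)$.

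Now draw a user $g$. The variables $\ip{v_j}g$, $j<m$, are i.i.d.\ standard normal and are independent of the run. Their maximum is $(1+o(1))\sqrt{2\ln m}$ in probability. The gap between the two largest, multiplied by $\sqrt{2\ln m}$, converges in law to an exponential variable. So the following hold together with probability $1-o(1)$: the maximizing index $j^*$ is not clean; the maximum exceeds $t+1$; and the gap exceeds $1/\ln m$.

The pointwise regret of an answer is the sum of its nonnegative regrets in $Y_1$ and $Y_2$. On the above event, an answer whose first component does not have index $j^*$ loses at least one in $Y_1$. Every other answer has a second component $(-\rho_1,u/\sqrt n)$, and loses at least $(|g|-\ip ug)/\sqrt n$ in $Y_2$. There are at most $T$ such vectors $u$, they are independent of $g$, and $\ln T=o(n)$. So all these losses are $1-o(1)$ with probability $1-o(1)$. This proves the claim.

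\textbf{Adaptive algorithms.} Suppose $T\le m^a$ for a fixed $0\le a<\rho^{-2}-1$. Choose $\rho_1\in(\rho,1)$ with $a+1<\rho_1^{-2}$, and put $t=\sqrt{2\ln m}/\rho_1$. The hidden points are $(0,v_j)$ for $j\le m$, and the decoys are $(0,tu/\sqrt n)$ for $|u|=1$. Then $W=O(t)$ and
\[
\OPT_m\le\E\Big(t|g|/\sqrt n-\max_j\ip{v_j}g\Big)_+=t\big(1-\rho_1+o(1)\big).
\]
By \eqref{eq:cap}, a hidden point is returned with probability at most $mTe^{-t^2/2}=o(1)$. If none is returned, then
\[
\RB(T)\ge t\big(\E|g|-\sqrt{2\ln T}\big)/\sqrt n=t(1-o(1)).
\]
Since $B(1-\rho_1)<1$, the algorithm is not competitive for large $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dir}]
We may use independent standard exponential weights. For the upper bound, $\rho\ge1/2$, so row (P) has $\alpha=O(\ln D/\ln B)$. Both $\alpha$ and $1/\delta$ are $O(\ln D)=O(m)$. Thus \eqref{eq:budget} gives $\Tna\le m^{O(\alpha)}$.

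For the lower bound, put $r=\lfloor\ln m/(2\ln\ell)\rfloor\ge1$ and $n=\lceil\sqrt D\rceil$, and suppose that $T\le D^{r/4}/4$. The upper bound on $m$ implies $\ln T\le\sqrt D/8$. Choose $2r$ independent uniformly random subsets $I_1,\dots,I_{2r}$ of $\{1,\dots,D\}$, each of size $\ell$. The hidden points and the decoys are, respectively,
\[
-\sum_{i=1}^{2r}e_{k_i}\quad(k_i\in I_i),\qquad\qquad-re_k-\frac rn\one_J\quad(k\le D,\ |J|=n).
\]
There are at most $\ell^{2r}\le m$ hidden points, and the best of them has expected value $-2r/\ell$. Since $h\le0$ on the positive orthant,
\[
\E h\ge-\frac{2r}{\ell},\qquad B\cdot\OPT_m\le\frac{2rB}{\ell}\le\frac r{11},\qquad
\delta W\le2r\delta\,\E\max_kG_k\le\frac r5 .
\]

Fix a query $c\in\R^D$. The best decoy takes $k$ to be the index of the smallest coordinate of $c$, and $J$ to be the indices of the $n$ smallest. Suppose that at least $r$ of the sets $I_i$ avoid $J$. For those $i$, the value $c_{k_i}$ is at least the average of $c$ over $J$, and for all other $i$ it is at least $c_k$. So no hidden point wins.

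Each $I_i$ meets $J$ with probability at most $\ell n/D\le D^{-1/4}/4$. A hidden point therefore wins with probability at most $\binom{2r}{r}(D^{-1/4}/4)^r\le D^{-r/4}$. With probability at least $3/4$, all answers are decoys. In that case \eqref{eq:exp} gives
\[
\RB(T)\ge-\frac{2r}{\ell}+r\Big(1-\sqrt{2\ln T/n}\Big)\ge-\frac r{11}+\frac r2=\frac{9r}{22}.
\]
Thus $\E\RB(T)\ge27r/88>r/11+r/5$, and the algorithm is not competitive. Since $D^{r/4}\ge16$ and $r\ge\ln m/(4\ln\ell)$, we conclude that
\[
\Tad>D^{r/4}/4\ge D^{r/8}\ge m^{\ln D/(32\ln\ell)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Let $x$ be uniform on $\{0,1\}^n$. Let $\lambda(x)$ have the $2n^2$ coordinates $x_ix_j/n^2$ and $(1-x_ix_j)/n^2$, for $1\le i,j\le n$. It lies in the simplex, and every polynomial of degree at most two in $x$ is a linear function of $\lambda(x)$. For $a\in\{0,1\}^n$ and $0\le k\le n$, fix a vector $y_{a,k}$ with
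\[
\ip{\lambda(x)}{y_{a,k}}=-(\ip ax-k)^2 .
\]
The hidden points are $y_{a^*,0},\dots,y_{a^*,n}$, for a uniformly random $a^*$. The decoys are all averages $|A|^{-1}\sum_{a\in A}y_{a,k(a)}$, where $A\subset\{0,1\}^n$ has size $2^{n/2}$ and $k(\cdot)$ is arbitrary. All values $\ip{\lambda(x)}y$ lie in $[-n^2,0]$, and for each $x$ some hidden point has value zero. Hence $\OPT_m=0$ and $\delta W\le1/10$.

Fix a query $c$. Let $k(a)$ maximize $\ip c{y_{a,k}}$ over $k$, and let $A$ consist of the $2^{n/2}$ vectors $a$ with the largest maxima. The corresponding decoy is at least as good as every hidden point unless $a^*\in A$, which has probability $2^{-n/2}$. So for $T\le2^{n/2}/8$, all answers are decoys with probability at least $7/8$.

For a decoy, define $F(x)=|A|^{-1}\sum_{a\in A}(-1)^{\ip ax-k(a)}$. An odd integer has square at least one, so the decoy's regret at $x$ is at least $(1-F(x))/2$. Orthogonality of characters gives $\E F^2=2^{-n/2}$, and hence $\Pb(F>1/2)\le4\cdot2^{-n/2}$. For at least half of all $x$, each of the $T$ decoys therefore has regret at least $1/4$. Thus $\E\RB(T)\ge\frac78\cdot\frac18>\frac1{10}$.
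\end{proof}

\subsection{Auxiliary Results}\label{sec:aux}

\begin{lemma}\label{lem:reject}
Let $Z_1,\dots,Z_T$ be i.i.d.\ with law $q$, and let $\pi\le Mq$ be a measure of total mass $1-\eta\in[0,1]$. Using auxiliary randomness, one can choose $\tau\in\{1,\dots,T,\infty\}$ so that $\Pb(\tau<\infty,\ Z_\tau\in\cdot)\le\pi$ and $\Pb(\tau=\infty)\le\eta+M/T$.
\end{lemma}

\begin{proof}
We may assume $\eta<1$. Accept each $Z_t$ independently with probability $M^{-1}\frac{d\pi}{dq}(Z_t)$. Each draw is accepted with probability $(1-\eta)/M$. Given that some draw is accepted, the first such draw has law $\pi/(1-\eta)$. With probability $1-\eta$ let $\tau$ be its index, and in all other cases let $\tau=\infty$. The first claim follows, and
\[
\Pb(\tau=\infty)\le\eta+(1-\eta)e^{-(1-\eta)T/M}\le\eta+M/T.\qedhere
\]
\end{proof}

The following facts are quoted. For (F1) and (F2), see \citet{lv} and \citet{bgvv}.

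\begin{enumerate}[label=(F\arabic*),leftmargin=*,itemsep=3pt]
\item A real log-concave variable $X$ with mean zero and variance one has density at most $\min(1,Ce^{-|x|/C})$, and $\Pb(X\ge0)\ge1/e$. Consequently $\E X^4\le C$, and $\E e^{tX}\le e^{Ct^2}$ for $|t|\le1/C$.

\item (Borell's lemma.) If $X$ is a log-concave vector and $\Delta$ is a seminorm, then $\Pb(\Delta(X)>t\,\E\Delta(X))\le2e^{-t/C}$ for all $t\ge0$.

\item \citep[Proposition 4.1]{bcg}. If three independent real variables have densities with total variations $V_1,V_2,V_3$, then their sum has an absolutely continuous density with Fisher information at most $(V_1V_2+V_1V_3+V_2V_3)/2$.

\item \citep{bk}. There is a universal constant $\kappa_0$ with the following property. Let $X$ be log-concave in $\R^n$ and isotropic, that is, centered with identity covariance. Let $G$ be standard Gaussian in $\R^n$, and let $\|\cdot\|$ be the gauge of a convex body with the origin in its interior. Then
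\[
Q^{-1}\,\E\|G\|\le\E\|X\|\le Q\,\E\|G\|,\qquad Q=C\ln^{\kappa_0}(2n).
\]
The upper bound goes back to \citet{el}, combined with \citet{kl}. This fact is used only for row (L).
\end{enumerate}

\end{document}
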